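# Beyond the Worst-Case Envelope: KL-Regularized RL under a First Moment along the Optimal Policy

Claude

*Autonomous unpublished manuscript*

## Abstract

Value-based post-training can solve KL-regularized reinforcement learning (RL) when only the target is realizable. The guarantee of Zhou et al. for their algorithm Q♯, however, scales with an *envelope*: the largest value of $\exp((V^{\max}-Q^\star)/\eta)$ that the reference policy can reach. One reachable wrong answer makes it $e^{V^{\max}/\eta}$. We show that this worst case can be replaced by a mean under the *optimal* policy, and $V^{\max}$ by any known upper bound on $Q^\star$. Our on-policy algorithm has $\sqrt T$ regret whenever this mean is bounded. It needs only a finite class containing $Q^\star$, and it has no dependence on the number of actions. A bounded $q$-th moment gives regret $T^{1/(1+q)}$, which we prove optimal for every $q\ge1$, while no moment of order $q<1$ permits polynomial sample complexity. We also give a reduction with the same assumptions and oracle as Q♯, whose bound is never worse and, for binary rewards, is governed by the reference policy's pass@$n$ curve.

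## 1 Introduction

RL post-training of a large language model (LLM) maximizes reward minus $\eta$ times the KL divergence from a reference policy $\pi^{\rm ref}$. The solution reweights $\pi^{\rm ref}$ by $\exp(Q^\star/\eta)$, so it is enough to learn the optimal soft value $Q^\star$.

Zhou et al. [1] showed that in deterministic MDPs this needs neither Bellman completeness nor a structural measure such as the eluder dimension. Their algorithm Q♯ fits the return distribution of $\pi^{\rm ref}$ with an online maximum likelihood (MLE) oracle. Their main theorem states that, with probability $1-\delta$,

$$
\sum_{k=1}^K (V^\star-V^{\pi^k})\lesssim AV^{\max}\Big(\sqrt{\beta\textstyle\sum_{h,k}\mathsf{CV}_{h,k}^2}+\beta\max_hE_h\Big),\qquad E_h=\big\|e^{(V^{\max}-Q_h^\star)/\eta}\big\|_{L_\infty(\pi^{\rm ref})}.\tag{1}
$$

Here $A$ is the number of actions, $\beta$ is the oracle's regret plus $\ln(1/\delta)$, and $\mathsf{CV}_{h,k}$ is a coefficient of variation.

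The envelope $E_h$ is the main weakness of (1). With a binary terminal reward, $E_H=e^{1/\eta}$ as soon as $\pi^{\rm ref}$ can make a mistake. With dense rewards it is typically exponential in the horizon. Later logarithmic regret bounds for general function classes pay a similar exponential factor, an eluder dimension, or both [2–5].

We show that a low-value state needs to be paid for only in proportion to how often the optimal policy visits it. Our contributions are the following; Appendix A discusses related work.

1. We give an instance on which Q♯ needs exponentially many iterations, although the mean envelope under the optimal policy is linear in the horizon (Section 3.1).
2. With the assumptions and oracle of [1], we remove $A$ and the square-root term from (1), and we replace $\max_hE_h$ by a quantile of the envelope at the prompt (Section 3.2).
3. Our main theorem bounds the regret of a new algorithm by the tail of the envelope under the optimal policy. It applies to any MDP, and $\pi^{\rm ref}$ need not cover the optimal policy (Section 3.2).
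4. We prove that the resulting rates are optimal and that the first moment is the exact threshold (Section 3.3).

## 2 Method

### 2.1 Preliminaries

Consider an MDP with horizon $H$, states $x_h$, finitely many actions $y_h$, observed rewards $r_h(x_h,y_h)$, and i.i.d. prompts $x_1$. Transitions may be stochastic unless stated otherwise. We discard actions that $\pi^{\rm ref}$ never takes.

As in [1], all rewards-to-go lie in $[0,V^{\max}]$ and $\eta\le V^{\max}$. In particular $|r_h|\le V^{\max}$. We put $L=V^{\max}/\eta\ge1$, and $\lesssim$ hides universal constants.

A policy $\pi$ may depend on the history. Its value is $V^\pi=\mathbb E_\pi\sum_h[r_h-\eta\ln(\pi_h/\pi_h^{\rm ref})(y_h)]$. With $V^\star_{H+1}=0$, the optimal values and policy satisfy

$$
Q_h^\star=r_h+\mathbb E[V_{h+1}^\star(x_{h+1})\mid x_h,y_h],\qquad V_h^\star=\eta\ln\mathbb E_{y\sim\pi_h^{\rm ref}}e^{Q_h^\star/\eta},\qquad \pi_h^\star=\pi_h^{\rm ref}e^{(Q_h^\star-V_h^\star)/\eta}.
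$$

Both $Q^\star_h$ and $V^\star_h$ take values in $[0,V^{\max}]$. Write $V^\star=\mathbb EV_1^\star(x_1)$. Since $\mathbb E_\pi\sum_h(Q_h^\star-V_h^\star)=\mathbb E_\pi\sum_hr_h-V^\star$, the trajectory laws satisfy the standard identity

$$
V^\star-V^\pi=\eta\,\mathrm{KL}(\mathbb P_\pi\,\|\,\mathbb P_{\pi^\star}).\tag{2}
$$

**The path envelope.** A *ceiling* is a known function $U_h$ of the history up to $(x_h,y_h)$ such that $Q_h^\star(x_h,y_h)\le U_h\le V^{\max}$. The constant $V^{\max}$ is always a ceiling. So is the pointwise maximum of a class that contains $Q^\star$. We define the *path envelope* and its *tail* by

$$
\mathcal E=\max_{h\le H}e^{(U_h-Q_h^\star(x_h,y_h))/\eta},\qquad
\varepsilon(C)=\mathbb E_{x_1}\min\Big\{L,\ \mathbb E_{\pi^\star}\Big[\frac{\mathcal E}{C}\mathbf 1\{\mathcal E>C\}\,\Big|\,x_1\Big]\Big\}.
$$

The tail is nonincreasing, and $\varepsilon(C)\le\mathbb E_{\pi^\star}[\mathcal E]/C$. For $U\equiv V^{\max}$, the quantity $\max_hE_h$ in (1) is the essential supremum of $\mathcal E$.

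We also use the *prompt envelope* $E_0(x_1)=e^{(V^{\max}-V_1^\star(x_1))/\eta}$. It equals $\mathbb E_{\pi^\star}[e^{(V^{\max}-Q_1^\star)/\eta}\mid x_1]$, so $E_0\le E_1$.

**Function approximation.** Let $Z_h^\star(x,y)$ be the law of the reward-to-go under $\pi^{\rm ref}$. Our first assumption is the setting of [1].

**Assumption 1.** Transitions are deterministic. An oracle predicts laws $\widehat Z_{h,k}$ before seeing the data $(x_{h,k},y_{h,k},R_{h,k})_{h\le H}$ of round $k$, and it guarantees

$$
\sum_{k\le K}\sum_{h\le H}\ln\frac{Z_h^\star(R_{h,k}\mid x_{h,k},y_{h,k})}{\widehat Z_{h,k}(R_{h,k}\mid x_{h,k},y_{h,k})}\le \mathrm{Reg}_{\rm mle}(K).
$$

Any no-regret log-loss learner for a class $\mathcal F\ni Z^\star$ is such an oracle. Our main theorem uses the following assumption instead.

**Assumption 2.** $Q^\star$ belongs to a known finite class $\mathcal Q$ of functions with values in $[0,V^{\max}]$.

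In a deterministic MDP, unrolling the Bellman equations gives $e^{Q_h^\star/\eta}=\mathbb E_{z\sim Z_h^\star}e^{z/\eta}$. A finite $\mathcal F\ni Z^\star$ therefore yields Assumption 2 with $|\mathcal Q|\le|\mathcal F|$.

Finally, let $\sigma_h^2$ be a known bound on $\mathrm{Var}(V^\star_{h+1}(x_{h+1})/\eta\mid x_h,y_h)$, and put

$$
D=H\Big(L+\sum_h\sigma_h^2\Big).
$$

One can always take $\sigma_h=L$. For deterministic transitions, $D=HL$.

### 2.2 Algorithms

*In the algorithms and in all proofs we measure rewards in units of $\eta$, so that $\eta=1$ and $V^{\max}=L$.*

Our first algorithm keeps the oracle of Q♯. It changes the data and adds a safeguard to the decoder.

> **Algorithm 1 (Guarded MLE).** For $k=1,\dots,K$:
>
> 1. Receive $\widehat Z_k$. With $c_h=\sum_{i<h}r_i$, let $\tilde\pi_h^k(y)\propto\pi_h^{\rm ref}(y\mid x_h)\,\mathbb E_{z\sim\widehat Z_{h,k}(x_h,y)}\exp(\mathrm{clip}_{[0,L]}(c_h+z))$.
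> 2. Output the policy $\pi^k$ that follows $\tilde\pi^k$ until the product of the ratios $\tilde\pi^k/\pi^{\rm ref}$ over the actions taken exceeds $4e^L$, and follows $\pi^{\rm ref}$ afterwards.
> 3. For each $h$, draw an independent trajectory of $\pi^{\rm ref}$. Send its state, action and reward-to-go at step $h$ to the oracle.

Our main algorithm learns from temporal differences (TD) on its own trajectories. Each candidate $f\in\mathcal Q$ has a weight $w(f)$ and, within an episode, a *stake* $a_h(f)\in[0,1]$.

> **Algorithm 2 (Lifted TD with depth $C\ge2$).** Let $w$ be uniform on $\mathcal Q$ and $\lambda=1/(144DC)$. In each episode, set $a_0\equiv1$ and run steps 1–3 for $h=1,\dots,H$, followed by step 4.
>
> 1. *Forecast.* For each action $y$, let $\psi_h^f(y)=\exp\min\{f_h(x_h,y),U_h(y)\}$, and define the *floor* $m_h(y)=e^{U_h(y)}/C$. Let $\bar\psi_h(y)$ be the average of $\psi_h^f(y)$ with weights proportional to $w(f)a_{h-1}(f)$, or $1$ if these all vanish. Put
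> $$\widehat Q_h(y)=\ln\max\{\bar\psi_h(y),m_h(y)\},\qquad \widehat V_h=\ln\mathbb E_{y\sim\pi_h^{\rm ref}}e^{\widehat Q_h(y)}.$$
> 2. *Act.* Draw $y_h$ with probability $\pi_h^{\rm ref}(y_h\mid x_h)e^{\widehat Q_h(y_h)-\widehat V_h}$. From now on, evaluate $\psi^f_h$, $m_h$ and $\widehat Q_h$ at $y_h$.
> 3. *Lift.* Let $s_\pm=\sum_fw(f)a_{h-1}(f)\max\{\pm(\psi_h^f-m_h),0\}$. If $s_+<s_-$, a *lift* occurs: set $a_h(f)=(s_+/s_-)\,a_{h-1}(f)$ for every $f$ with $\psi_h^f<m_h$. In all other cases, set $a_h(f)=a_{h-1}(f)$.
> 4. *Update.* With $\widehat V_{H+1}=0$, multiply $w(f)$ by $1+\lambda g(f)$, where
> $$g(f)=\sum_{h=1}^Ha_h(f)\big(\psi_h^fe^{-\widehat Q_h}-1\big)\big(r_h+\widehat V_{h+1}-\widehat Q_h\big).$$

**Why lift?** Each candidate bets on the TD error, and $g(f)$ is its profit. The floor limits each bet to $C$, where it could otherwise reach $e^L$. But raising the forecast to the floor unbalances the bets. A lift restores the balance by withdrawing stake from the pessimistic candidates.

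The true $Q^\star$ may be among them. It is therefore silenced on some of the *learner's* trajectories, about which we assume nothing. The key step of our analysis charges this loss to the trajectories of $\pi^\star$.

**Choosing the depth.** Put $\beta=\ln(9L|\mathcal Q|/\delta)$. The *adaptive version* runs in phases $j=1,2,\dots$. Phase $j$ restarts Algorithm 2 with $C_j=2^j$, and it ends once $N_j=\lceil13000\,HDC_j\beta\rceil$ of its episodes have contained a lift. This requires no knowledge of $T$ or of the law of $\mathcal E$.

## 3 Theory

### 3.1 Q♯ can be exponentially slow when the mean envelope is small

We run the analyzed version of Q♯ [1, Algorithm 2] with the oracle suggested there, Vovk's aggregating algorithm. For log loss, this is the Bayes mixture under a uniform prior. Recall that Q♯ obtains its step-$h$ sample by rolling in with $\pi^k$, taking a random action, and rolling out with $\pi^{\rm ref}$.

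**Theorem 1.** *For each $H\ge2$ there are a deterministic MDP with $A=2$ and $L=H\ln4$, a ceiling depending only on $h$, and a class $\mathcal F\ni Z^\star$ of size $2^H$ such that:*

1. *$\mathbb E_{\pi^\star}\mathcal E\le4H$, whereas $\sup\mathcal E\ge2^H$.*
2. *With probability at least $1/2$, Q♯ has $V^\star-V^{\pi^k}\ge\eta/7$ for all $k\le2^{H-2}$.*

*Proof.* Let $\pi^{\rm ref}$ be uniform. Step 1 chooses one of two doors. At each later step the agent either continues and earns $\ln4$, or quits and earns nothing more. Behind the unknown door $\theta$, continuing at step $H$ earns a second $\ln4$.

With $j$ steps left, the value $W_j=e^{V^\star}$ of an agent that has not quit obeys $W_j=\frac12+2W_{j-1}$. Here we set $W_0=4$ behind $\theta$ and $W_0=1$ behind the other door. Hence $W_j=2^j(W_0+\frac12)-\frac12$, and the ratio between the two doors lies in $[3,4]$ for every $j$.

Take $U_h=\max_{x,y}Q_h^\star(x,y)$, which does not depend on $\theta$. A trajectory that never quits has $\mathcal E\le4$. Quitting with $j$ steps left gives $\mathcal E=4W_{j-1}^{\theta}$, and under $\pi^\star$ it has conditional probability $1/(2W_j)\le1/(4W_{j-1})$. Each $j$ thus adds at most $4$ to the mean. Quitting at step 2 gives $\mathcal E\ge2^H$. This proves the first claim.

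Let $\mathcal F=\prod_h\{Z_h^{\theta=1},Z_h^{\theta=2}\}$, so that the posterior factorizes over $h$. A step-1 sample has the same likelihood under both doors unless its rollout never quits, which has probability $2^{1-H}$. Until that happens, $\pi_1^k$ is uniform. Since $\pi_1^\star(\theta)\ge3/4$, identity (2) gives a gap of at least $\frac12\ln\frac43>\frac17$. ∎

In this example, $\pi^\star$ puts constant mass on a trajectory of reference probability $2^{-H}$. A small mean envelope is therefore compatible with exponentially poor coverage.

### 3.2 Performance guarantees

We first improve (1) without changing its assumptions, its oracle or its number of rollouts. All remaining proofs are in Appendix B.

**Theorem 2.** *Under Assumption 1, let $\beta_{\rm mle}=\mathrm{Reg}_{\rm mle}(K)+\ln(1/\delta)$. With probability at least $1-\delta$, simultaneously for all $\eta\in(0,V^{\max}]$, Algorithm 1 satisfies*

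$$
\sum_{k=1}^K(V^\star-V^{\pi^k})\lesssim V^{\max}\inf_{C\ge1}\big\{C\beta_{\rm mle}+K\,\mathbb P(E_0(x_1)>C)\big\}.
$$

The choice $C=E_1$ gives $V^{\max}E_1\beta_{\rm mle}$, which is at most the second term of (1) divided by $A$. Like (1), however, this is a PAC bound, so the policies that collect the data are not charged. It is also uninformative for polynomial $K$ in the example of Theorem 1, where $E_0$ is exponential in $H$.

Our main theorem addresses both points. Let $\mathrm{Reg}(T)=\sum_{k\le T}(V^\star-V^{\pi^k})$, where $\pi^k$ is now the policy actually played in episode $k$.

**Theorem 3 (main).** *Fix any MDP and any ceiling, and let Assumption 2 hold. With probability at least $1-\delta$, the adaptive version of Algorithm 2 satisfies, for all $T$,*

$$
\mathrm{Reg}(T)\lesssim H^2V^{\max}\inf_{C\ge1}\big\{DC\beta+T\,\varepsilon(C)\big\}.
$$

*For a fixed depth $C$, Algorithm 2 satisfies $\mathrm{Reg}(T)\lesssim HV^{\max}\{DC\beta+T\varepsilon(C)\}$ with the same probability.*

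**Corollary 4.** *Let $M_q=(\mathbb E_{\pi^\star}\mathcal E^q)^{1/q}$. On the event of Theorem 3, the adaptive version satisfies, for all $q\in[1,\infty)$ and all $T$,*

$$
\mathrm{Reg}(T)\lesssim H^2V^{\max}\,T^{\frac1{1+q}}(DM_q\beta)^{\frac q{1+q}}.
$$

*In particular, $\mathrm{Reg}(T)\lesssim H^2V^{\max}\sqrt{D\,\mathbb E_{\pi^\star}[\mathcal E]\,\beta\,T}$.*

**A condition on one policy.** Apart from $\ln|\mathcal Q|$ and polynomial factors in $H$ and $L$, these bounds involve only the law of $\mathcal E$ under $\pi^\star$. They use no completeness, eluder dimension, coverability or resets. On the instance of Theorem 1, the regret is $\eta\,\mathrm{poly}(H)\sqrt{T\ln(2/\delta)}$, an exponential improvement over Q♯.

**Binary rewards.** Suppose the transitions are deterministic and the only reward is $r_H\in\{0,1\}$, with $V^{\max}=1$. Let $p(x_1)$ be the success probability of $\pi^{\rm ref}$, and let $\text{pass@}n=1-\mathbb E(1-p(x_1))^n$.

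**Corollary 5.** *In this setting, Theorem 2 gives*

$$
\sum_{k\le K}(V^\star-V^{\pi^k})\lesssim\inf_{n\ge2}\{n\beta_{\rm mle}+K(1-\text{pass@}n)\},
$$

*and Theorem 3 with $U\equiv1$ gives $\mathrm{Reg}(T)\lesssim H^{5/2}\eta^{-1}\sqrt{\mathbb E[1/p(x_1)]\,\beta\,T}$.*

The Bernoulli corollary of [1] needs a lower bound on the success probability after *every* reachable prefix. That probability is zero after a completed wrong answer. Corollary 5 involves the success probability at the prompt only.

### 3.3 The rates are optimal and the first moment is the threshold

In the next theorem, the learner may collect $T$ episodes with arbitrary policies and then output any policy $\hat\pi$. The instance is drawn uniformly from a family of deterministic MDPs with $A=2$ and a common ceiling. The classes $\mathcal Q$ and $\mathcal F$ have one element per instance.

**Theorem 6.**

*(a) Let $q\ge1$, $M\ge16$, $d\in\mathbb N$ and $T\ge Md$. There is a family with $U\equiv V^{\max}$, $M_q\le M$, $H,L\le\log_2T$ and $\ln|\mathcal Q|\le d\ln T$ on which every learner has*

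$$
\mathbb E[V^\star-V^{\hat\pi}]\ge\frac{\eta}{96}\Big(\frac{Md}{T}\Big)^{\frac q{1+q}}.
$$

*(b) Let $0<q<1$, and let $L$ be large enough in terms of $q$. There is a family with $\mathbb E_{\pi^\star}\mathcal E^q\le2$, $H\le2L$ and $\ln|\mathcal Q|\le L$ on which every learner with $T\le e^{(1-q)L}/16$ has $\mathbb E[V^\star-V^{\hat\pi}]\ge qV^{\max}/2$.*

Applying (a) to each $\pi^k$ shows that Corollary 4 is tight on this family up to powers of $\ln T$. The same holds for Theorem 2, because $\|E_0\|_{L_q}\le M_q$ by Jensen's inequality. Part (b) rules out polynomial sample complexity under any moment of order below one.

## 4 Limitations & Conclusion

Algorithm 2 enumerates a finite class, as the aggregating algorithm does. Only Algorithm 1 is a black-box reduction to an oracle. We do not claim that the powers of $H$ and $L$ in Theorem 3 are optimal. With dense rewards, that theorem is useful when a reasonably tight ceiling is known, and we leave open whether one can be learned under a first-moment condition.

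Within these limits, the worst-case envelope in (1) is unnecessary. Its mean under the optimal policy suffices for polynomial sample complexity, and no lower moment does.

## A Related Works

**Online KL-regularized learning.** The closest work is [1], from which we take the problem, the envelope and the MLE oracle. Optimism gives logarithmic regret under eluder-type conditions [2, 3]. Greedy sampling does so at an additional cost exponential in $1/\eta$ [4]. For contextual bandits, [5] removes the eluder dimension and pays $e^{2/\eta}$. Theorem 3 has neither a structural dimension nor a worst-case exponential. Eluder-based bounds can still be better for structured classes.

**Coverage.** For binary rewards, [6] assumes a uniform lower bound on $p(x_1)$ and a bounded decoupling coefficient. The quantity $\mathbb E[1/p(x_1)]$ in Corollary 5 is the response coverage of [7]. That paper proves polynomial guarantees for gradient methods with softmax linear policies in the unregularized bandit setting.

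Fast offline rates under single-policy concentrability are known for bandits through pessimism [8], and [9] studies tail profiles of coverage. Theorem 2 is of this kind, for token-level guidance with an arbitrary log-loss oracle. Sequence-level coverage can be avoided given a linear $Q^\star$ and resets [10], or given an approximate value function and backtracking [11]. Theorem 3 learns over an arbitrary finite class without resets. Theorem 6 uses a standard hidden-answer construction, as in [10, 11].

**Techniques.** Choosing a forecast that cancels the weighted bets is defensive forecasting [12]. The weight update is Prod [13], and the stakes are a form of sleeping or confidence-rated experts [14, 15]. Exponentiated values are familiar from linearly solvable MDPs [16]. A ceiling is an admissible heuristic in the sense of A\* search, and prior knowledge of values is used for tabular RL in [17, 18]. Our use of Hellinger subadditivity in Theorem 2 follows [19]. To our knowledge, the lift and its stopped change-of-measure analysis are new.

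## B Proofs

Recall that $\eta=1$ and $V^{\max}=L$.

### B.1 Proof of Theorem 2

Let $d_{\rm H}^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. We use two known facts.

- **(F1)** For laws of a finite sequence, $d_{\rm H}^2(P,P')\lesssim\mathbb E_P\sum_hd_{\rm H}^2(P_h,P_h')$, where $P_h$ and $P'_h$ are the conditional laws of the $h$-th coordinate given the past ([20]; [21, Lemma D.2]).
- **(F2)** If $dP/dP'\le b$, then $\mathrm{KL}(P\|P')\le(2+\ln b)\,d_{\rm H}^2(P,P')$ [22, Lemma 5].

*Estimation.* Let

$$
e_k(x_1)=\sum_h\mathbb E_{\pi^{\rm ref}}\big[d_{\rm H}^2\big(Z_h^\star(x_h,y_h),\widehat Z_{h,k}(x_h,y_h)\big)\mid x_1\big].
$$

The $H$ samples of a round are independent, and $\mathbb E_P\sqrt{dP'/dP}=1-d_{\rm H}^2(P,P')/2$. Given the past, the product over $h$ of $(\widehat Z_{h,k}/Z_h^\star)^{1/2}$ at these samples therefore has mean at most $\exp(-\mathbb E_{x_1}e_k/2)$. Markov's inequality and Assumption 1 give, with probability $1-\delta$,

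$$
\sum_k\mathbb E_{x_1}e_k(x_1)\le\mathrm{Reg}_{\rm mle}(K)+2\ln(1/\delta).\tag{3}
$$

This event does not involve $\eta$.

*From returns to policies.* Fix $k$ and $x_1$, and identify policies with their trajectory laws. Let $\hat\psi_h(y)$ be the expectation in step 1 of Algorithm 1. The same expression under $Z^\star_h$ equals $\psi_h(y)=e^{c_h+Q_h^\star(x_h,y)}$. The reverse triangle inequality in $L_2$ gives

$$
\Big|\sqrt{\hat\psi_h}-\sqrt{\psi_h}\Big|\le e^{L/2}d_{\rm H}(Z_h^\star,\widehat Z_{h,k}).
$$

Nonzero vectors satisfy $\big\|a/\|a\|-b/\|b\|\big\|\le2\|a-b\|/\|a\|$. Taking $a=(\pi_h^{\rm ref}\psi_h)^{1/2}$ and $b=(\pi_h^{\rm ref}\hat\psi_h)^{1/2}$ gives

$$
d_{\rm H}^2(\pi_h^\star,\tilde\pi_h^k)\le4e^{L-c_h-V_h^\star(x_h)}\,\mathbb E_{y\sim\pi_h^{\rm ref}}d_{\rm H}^2(Z_h^\star,\widehat Z_{h,k}).
$$

By determinism, the likelihood ratio of the first $h-1$ actions under $\pi^\star$ and $\pi^{\rm ref}$ is $e^{c_h+V_h^\star(x_h)-V_1^\star(x_1)}\in[e^{-L},e^L]$. Hence (F1) gives $d_{\rm H}^2(\pi^\star,\tilde\pi^k)\lesssim E_0(x_1)e_k(x_1)$.

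*The safeguard.* Let $F$ be the event that the threshold in step 2 is crossed. Summing over first-crossing prefixes gives $\pi^\star(F)\le\tilde\pi^k(F)/4$. Therefore

$$
\tilde\pi^k(F)\le4\Big(\sqrt{\tilde\pi^k(F)}-\sqrt{\pi^\star(F)}\Big)^2\le4d_{\rm H}^2(\pi^\star,\tilde\pi^k).
$$

The laws $\pi^k$ and $\tilde\pi^k$ agree outside $F$, so $d_{\rm H}^2(\pi^k,\tilde\pi^k)\le2\tilde\pi^k(F)$. The triangle inequality now gives $d_{\rm H}^2(\pi^k,\pi^\star)\lesssim\min\{1,E_0e_k\}$.

Each one-step ratio $\tilde\pi^k_h/\pi^{\rm ref}_h$ is at most $e^L$, so $\pi^k/\pi^\star\le4e^{3L}$ on trajectories. By (F2), for every $C$,

$$
\mathrm{KL}(\pi^k\|\pi^\star)\lesssim L\big(Ce_k(x_1)+\mathbf 1\{E_0(x_1)>C\}\big).
$$

Average over $x_1$, sum over $k$, and apply (2) and (3). ∎

### B.2 Proof of Theorem 3

The proof rests on a lemma about a single episode, which we prove afterwards.

**Lemma 7.** *Fix $C\ge2$ and the weights $w$. Let $\pi$ be the policy played by Algorithm 2, let $g=g(Q^\star)$, and let $\ell$ be the probability that the episode contains a lift. There is a number $\Gamma\ge0$, determined by $w$ and $C$, such that*

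- *(a) $V^\star-V^\pi\le2\Gamma+2HL\min\{\Gamma,\ell\}$;*
- *(b) $\mathbb Eg\ge\Gamma-\rho$, where $\rho=\min\{11\varepsilon(C),4L\ell\}$;*
- *(c) $\mathbb Eg^2\le36DC\,\Gamma$;*
- *(d) $\ell\le11H\Gamma+2\varepsilon(C/2)$.*

**Fixed depth.** At every step,

$$
\sum_fw(f)a_h(f)\big(\psi_h^f-e^{\widehat Q_h}\big)=0.
$$

Without a lift, this holds because either $e^{\widehat Q_h}=\bar\psi_h$ or all stakes vanish. With a lift, $e^{\widehat Q_h}=m_h$ and the sum equals $s_+-(s_+/s_-)s_-$. It follows that $\sum_fw(f)g(f)=0$.

Moreover, $\psi_h^fe^{-\widehat Q_h}\le C$ and $\widehat Q_h,\widehat V_h\in[0,L]$. Hence $|g(f)|\le2HLC$ and $|\lambda g(f)|\le1/2$. So $w$ remains a probability vector.

Let $z_k=\lambda g(Q^\star)$ in episode $k$, and let $\mathbb E_k$ condition on the earlier episodes. Since $w(Q^\star)\le1$, we have $\prod_{k\le T}(1+z_k)\le|\mathcal Q|$. Since $1/(1+z)\le1-z+2z^2$ for $|z|\le1/2$, the process

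$$
\prod_{k\le T}\frac{\exp(\mathbb E_kz_k-2\mathbb E_kz_k^2)}{1+z_k}
$$

is a nonnegative supermartingale. Put $\delta'=\delta/(9L)$. By Ville's inequality, with probability $1-\delta'$ we have $\sum_{k\le T}(\mathbb E_kz_k-2\mathbb E_kz_k^2)\le\beta$ for all $T$. By (b) and (c), each summand is at least $\lambda(\Gamma_k/2-\rho_k)$. Thus

$$
\sum_{k\le T}\Gamma_k\le288DC\beta+2\sum_{k\le T}\rho_k.\tag{4}
$$

By (a), the gap in episode $k$ is at most $4HL\Gamma_k$. This proves the fixed-depth bound.

**Adaptive depth.** No lift can occur once $C_j\ge e^L$, so there are at most $3L$ phases.

Let $I_k$ indicate a lift in episode $k$. Within a phase, both $\exp\sum(I_k-2\ell_k)$ and $\exp\sum(\ell_k/2-I_k)$ are supermartingales. By Ville's inequality and a union bound, with probability $1-\delta$, every initial segment of every phase satisfies (4) and

$$
\sum I_k\le2\sum\ell_k+\beta,\qquad\sum\ell_k\le2\sum I_k+2\beta.\tag{5}
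$$

Combine (a), (4) with $\rho_k\le4L\ell_k$, and (5). The regret in phase $j$ is at most

$$
576DC_j\beta+18HL\sum\ell_k\lesssim HL\,N_j.
$$

If episode $T$ lies in phase $J$, summing over phases gives $\mathrm{Reg}(T)\lesssim HL\,N_J$.

Now fix $C\ge1$. If $C_J\le4C$, then $N_J\lesssim HDC\beta$. Otherwise phase $j=J-1$ was completed within $T$ episodes, and $C_j/2\ge C$. In that phase, (5), (d) and (4) with $\rho_k\le11\varepsilon(C)$ give

$$
N_j\le22H\sum\Gamma_k+4T\varepsilon(C)+\beta\le6337HDC_j\beta+488HT\varepsilon(C).
$$

The first term on the right is at most $N_j/2$. Hence $N_J\le2N_j\lesssim HT\varepsilon(C)$.

In both cases $\mathrm{Reg}(T)\lesssim H^2L\{DC\beta+T\varepsilon(C)\}$. ∎

#### Proof of Lemma 7

**Stakes as a stopping time.** Let $\zeta$ be uniform on $(0,1)$ and independent of the episode. Define

$$
\tau=\min\{h\le H:a_h(Q^\star)<\zeta\},
$$

with $\tau=H+1$ if there is no such $h$, and put $S=\{\tau\le H\}$. This is a stopping time for $\mathcal G_h=\sigma(\zeta,x_1,y_1,\dots,x_h,y_h)$, where $\mathcal G_{H+1}=\mathcal G_H$. Stakes are nonincreasing, so given the trajectory, the event $\{h<\tau\}$ has probability $a_h(Q^\star)$.

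With $u_{H+1}=v_{H+1}=0$, define

$$
u_h=Q_h^\star(x_h,y_h)-\widehat Q_h,\qquad v_h=V_h^\star(x_h)-\widehat V_h,\qquad t_h=u_h-v_{h+1},
$$

$$
\Lambda=\sum_{h\le\tau}(u_h-v_h),\qquad X=\Lambda-u_\tau.
$$

We record four consequences of the definitions.

- $\mathbb E[e^{u_h}\mid\mathcal G_{h-1},x_h]=e^{v_h}$, and $e^{u_h},e^{v_h}\le C$.
- $|u_h|,|v_h|\le L$ and $|X|\le2HL$.
- $\pi_h^\star/\pi_h=e^{u_h-v_h}$ at the action taken. So $e^\Lambda$ is the density of $\mathbb P_{\pi^\star}$ with respect to $\mathbb P_\pi$ on $\mathcal G_\tau$, also conditionally on $x_1$. Under $\pi^\star$, forecasts and stakes are the same functions of the history as under $\pi$.
- On $S$, step $\tau$ is a lift at which $e^{Q_\tau^\star}<m_\tau=e^{\widehat Q_\tau}$. Hence $\mathbb P(S)\le\ell$, and

$$
1<e^{-u_\tau}\le\mathcal E/C\quad\text{on }S.\tag{6}
$$

Let $\phi(z)=e^z-1-z\ge0$ and $B_h=e^{u_h}\phi(-t_h)$. We define

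$$
\Gamma=\mathbb E\Big[\phi(v_1)+\sum_{h<\tau}B_h+\mathbf 1_{S^c}\,\phi(\Lambda)+\mathbf 1_S\Big(1+\frac{|X|}2+\frac{e^\Lambda}2\Big)\Big].
$$

Every term inside the expectation is nonnegative. In particular $\mathbb P(S)\le\Gamma$.

**Part (a).** By (2), the gap equals $\mathbb E\sum_{h\le H}(v_h-u_h)$. On $S$ this sum is at most $2HL$. On $S^c$ it equals $-\Lambda=\phi(\Lambda)+1-e^\Lambda$. Since $\mathbb Ee^\Lambda=1$, we have $\mathbb E[\mathbf 1_{S^c}(1-e^\Lambda)]\le\mathbb E[\mathbf 1_Se^\Lambda]$. The gap is therefore at most $2\Gamma+2HL\,\mathbb P(S)$.

**Part (b).** The TD error at step $h$ equals $t_h+\xi_h$, where $\xi_h=r_h+V_{h+1}^\star(x_{h+1})-Q_h^\star(x_h,y_h)$. Given $\mathcal G_h$, the noise $\xi_h$ has mean zero and variance at most $\sigma_h^2$. Thus $g$ is the average over $\zeta$ of $G_1+G_2+G_3$, where

$$
G_1=\sum_{h<\tau}e^{u_h}t_h,\qquad G_2=-\sum_{h<\tau}t_h=-X-v_1,\qquad G_3=\sum_{h<\tau}(e^{u_h}-1)\xi_h.
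$$

We have $\mathbb EG_3=0$. Since $e^{u_h}t_h=B_h+e^{u_h}-e^{v_{h+1}}$,

$$
G_1=\sum_{h<\tau}B_h+e^{v_1}-e^{u_\tau}+\sum_{h\le\tau}(e^{u_h}-e^{v_h}).
$$

The last sum is a stopped martingale with mean zero. Using $\mathbb Ee^\Lambda=1$ again, we obtain

$$
\mathbb Eg=\mathbb E\Big[\phi(v_1)+\sum_{h<\tau}B_h+e^\Lambda-e^{u_\tau}-X\Big].
$$

On $S^c$, the last three terms add up to $\phi(\Lambda)$. On $S$, we have $e^{u_\tau}\le1$. Therefore

$$
\Gamma-\mathbb Eg\le\mathbb E[\mathbf 1_SY],\qquad Y=2+X+\frac{|X|}2-\frac{e^\Lambda}2.
$$

We bound $Y$ in two ways. First, $X\le\Lambda+L$ and $\frac32\max\{\Lambda,0\}-\frac12e^\Lambda\le\frac12$. Hence $Y\le\frac52+\frac32L\le4L$, which gives $\Gamma-\mathbb Eg\le4L\ell$.

Second, $Y\le11e^X$. Indeed, $2+\frac32X\le2e^X$ for $X\ge0$, and $2+\frac X2\le\frac12e^{X+3}$ for $X<0$. Since $e^X=e^\Lambda e^{-u_\tau}$, we can pass from the learner's trajectories to those of $\pi^\star$. By (6),

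$$
\mathbb E[\mathbf 1_SY\mid x_1]\le11\,\mathbb E_{\pi^\star}[\mathbf 1_Se^{-u_\tau}\mid x_1]\le11\,\mathbb E_{\pi^\star}\Big[\frac{\mathcal E}C\mathbf 1\{\mathcal E>C\}\,\Big|\,x_1\Big].
$$

For each $x_1$, take the smaller of this bound and $4L$. Averaging gives $\Gamma-\mathbb Eg\le11\varepsilon(C)$.

**Part (c).** We use the elementary Lemma 8 below. By Cauchy–Schwarz, $|t_h|\le2L$ and Lemma 8(i),

$$
G_1^2\le HC\sum_{h<\tau}e^{u_h}t_h^2\le4HLC\sum_{h<\tau}B_h.
$$

Lemma 8(i) also gives $v_1^2\le3L\phi(v_1)$, and $X^2\le4HL\phi(\Lambda)$ on $S^c$. On $S$ we have $X^2\le2HL|X|$. Hence $\mathbb EG_2^2\le8HL\Gamma$.

For $G_3$, the telescoping used in (b) shows that on $\{h<\tau\}$,

$$
e^{u_h}-1=\mathbb E\Big[e^{u_\tau}-1+\sum_{h\le i<\tau}(e^{u_i}-e^{v_{i+1}})\,\Big|\,\mathcal G_h\Big].
$$

The right side has at most $H+1\le2H$ differences, and $(e^{u_\tau}-1)^2\le\mathbf 1_S$. Jensen's inequality, Cauchy–Schwarz and Lemma 8(ii) give

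$$
\mathbb E\big[\mathbf 1_{h<\tau}(e^{u_h}-1)^2\big]\le2H\,\mathbb E\Big[\mathbf 1_S+2C\sum_{i<\tau}B_i\Big]\le4HC\Gamma.
$$

The terms of $G_3$ are martingale differences, so $\mathbb EG_3^2\le4HC\Gamma\sum_h\sigma_h^2$. Altogether,

$$
\mathbb Eg^2\le3\,\mathbb E[G_1^2+G_2^2+G_3^2]\le36DC\,\Gamma.
$$

**Part (d).** At a lift, $e^{u_h}=Ce^{Q_h^\star-U_h}\ge C/\mathcal E$. So an episode with a lift belongs to $S\cup F_1\cup F_2$, where

$$
F_1=S^c\cap\{\mathcal E>C/2\},\qquad F_2=\{e^{u_h}\ge2\text{ for some }h<\tau\}.
$$

By Lemma 8(i) and a change of measure,

$$
\mathbb P(F_1)\le\mathbb E[\mathbf 1_{S^c}\phi(\Lambda)]+2\,\mathbb P_{\pi^\star}(\mathcal E>C/2).
$$

The last probability is at most $\varepsilon(C/2)$, because $L\ge1$. Hence $\mathbb P(S)+\mathbb P(F_1)\le\Gamma+2\varepsilon(C/2)$.

For $F_2$, apply Lemma 8(iii) with $\theta=1/(2H)$. On $\{h<\tau\}$ it gives

$$
e^{u_h}\le\mathbb E[e^\theta e^{u_{h+1}}+2HB_h\mid\mathcal G_h].
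$$

Iterate this from the first $h$ with $e^{u_h}\ge2$ until time $\tau$. There are at most $H$ steps and $e^{u_\tau}\le1$, so

$$
2\,\mathbb P(F_2)\le\sqrt e\,\big(\mathbb P(F_2)+2H\Gamma\big).
$$

Thus $\mathbb P(F_2)\le10H\Gamma$, and (d) follows. ∎

**Lemma 8.** *Let $z,u,v\in\mathbb R$, $\theta>0$ and $B=e^u\phi(v-u)$. Then*

- *(i) $z^2\le(2+|z|)\phi(z)$ and $1\le\phi(z)+2e^z$;*
- *(ii) $(e^u-e^v)^2\le2e^{\max\{u,v\}}B$;*
- *(iii) $e^u\le e^{\theta}e^v+B/\theta$.*

*Proof.* (i) For $z\ge0$, the first claim follows from $\phi(z)\ge z^2/2$. For $z=-s<0$, it is equivalent to $\tanh(s/2)\le s/2$. The second claim follows from $3e^z\ge e^{z+1}\ge z+2$.

(ii) $B$ is the Bregman divergence of $s\ln s$ between $e^u$ and $e^v$. On the interval between these points, the second derivative is at least $e^{-\max\{u,v\}}$.

(iii) We have $0\le e^u\phi(v+\theta-u)=B-\theta e^u+(e^\theta-1)e^v$, and $e^\theta-1\le\theta e^\theta$. ∎

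### B.3 Moments and binary rewards

*Proof of Corollary 4.* For $q\ge1$ we have $\varepsilon(C)\le(M_q/C)^q$. Take $C=(M_q^qT/(D\beta))^{1/(1+q)}$ in Theorem 3. If this value is below $1$, then $T\le DM_q\beta$, and the trivial bound $\mathrm{Reg}(T)\le2HLT$ suffices. ∎

*Proof of Corollary 5.* We have $E_0=e^L/(pe^L+1-p)\le1/p$. For $n\ge2$, the event $p<1/n$ implies $(1-p)^n\ge1/4$. Hence $\mathbb P(E_0>n)\le4(1-\text{pass@}n)$, which gives the first claim.

For the second, note that $V_{h+1}^\star(x_{h+1})=Q_h^\star(x_h,y_h)$ for $h<H$, and that $\mathbb E_{\pi^\star}[e^{-Q_h^\star}\mid x_h]=e^{-V_h^\star(x_h)}$. Given $x_1$, the process $e^{L-Q_h^\star}$ is therefore a $\pi^\star$-martingale with values in $[1,e^L]$ and mean $E_0$. Doob's maximal inequality gives

$$
\mathbb E_{\pi^\star}[\mathcal E\mid x_1]\le1+\int_1^{e^L}\frac{E_0}{s}\,ds\le\frac{2L}{p(x_1)}.
$$

Apply Corollary 4 with $q=1$ and $D=HL$. ∎

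### B.4 Proof of Theorem 6

**Construction.** Responses are the $n=2^H$ binary strings of length $H$, and $\pi^{\rm ref}$ is uniform. There are $d$ hard prompts, each of probability $\alpha/d$. Each has one hidden string, chosen independently and uniformly, that earns terminal reward $L$. Its other strings earn $0$. The remaining probability goes to an easy prompt, on which every string earns $L$. There are $n^d$ instances. (If the reward function is regarded as known, append one step and let the unknown transition reveal success.)

**A common bound.** Suppose $\alpha T/d\le n/8$. Fix a hard prompt and let $N$ count its visits, so that $\mathbb EN\le n/8$. Its hidden string is found with probability at most $\mathbb EN/n\le1/8$. Also $\mathbb P(N>n/2)\le1/4$.

With probability at least $5/8$, the posterior of the hidden string is therefore uniform on at least $n/2$ strings. On that event, every policy has posterior expected value at most $2L/n$ on this prompt. Gaps are nonnegative on every prompt, so

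$$
\mathbb E[V^\star-V^{\hat\pi}]\ge\frac{5\alpha}8\Big(\ln\frac{e^L+n-1}{n}-\frac{2L}n\Big).\tag{7}
$$

**Part (a).** Let $n_0=(M^qT/d)^{1/(1+q)}$, so that $16\le n_0\le T/d$. Let $n$ be the largest power of two not exceeding $n_0$. Put $L=\ln n$ and $\alpha=nd/(8T)$.

We have $\mathcal E=1$ on the easy prompt and $\mathcal E\le n$ on the others. Hence

$$
\mathbb E_{\pi^\star}\mathcal E^q\le1+\alpha n^q\le1+M^q/8\le M^q.
$$

For $n\ge16$, the bracket in (7) is at least $0.3$. The expected gap is thus at least

$$
\frac\alpha6\ge\frac{n_0d}{96T}=\frac1{96}\Big(\frac{Md}T\Big)^{\frac q{1+q}}.
$$

**Part (b).** Take $d=\alpha=1$, and let $n$ be the largest power of two not exceeding $e^{(1-q)L}$. Then $T\le n/8$. Use the ceiling $U_h=\max_{x,y}Q_h^\star(x,y)$, which does not depend on the hidden string.

On the hidden string, $\mathcal E=1$. The other strings have $\mathcal E\le e^L$ and total $\pi^\star$-probability at most $ne^{-L}$. Hence

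$$
\mathbb E_{\pi^\star}\mathcal E^q\le1+ne^{-(1-q)L}\le2.
$$

Once $L$ is large enough that $n\ge10/q$, the bound (7) is at least $\frac58L(q-2/n)\ge qL/2$. ∎
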